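# A Telescoping Proof of Convergence for a Modulus-Based Matrix Splitting Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Xu studied a modulus-based iteration for complementarity problems with $F(u)=Au+\Phi(u)+q$, where $\Phi$ is diagonal and $O\le\Phi'\le D$. Their main theorem gives convergence for an $H$-splitting $A=M-N$ of an $H_+$-matrix, provided that the diagonal parameter matrix satisfies $\Omega\ge\operatorname{diag}(A)$ and $\langle M\rangle-|N|-D$ is an $M$-matrix. We prove this theorem with the triangle inequality and one telescoping sum, using nothing about $M$-matrices beyond their definition. Under the same assumptions, the argument also gives existence and uniqueness of the solution and a componentwise error bound.

## 1. Introduction

Let $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The nonlinear complementarity problem (NCP) treated here asks for a vector $u\in\mathbb R^n$ satisfying

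$$u\ge0,\qquad F(u):=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1}$$

Throughout, $\Phi(u)=(\Phi_1(u_1),\dots,\Phi_n(u_n))^T$, each $\Phi_i$ is differentiable, and there is a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ such that

$$0\le\Phi_i'(t)\le d_i,\qquad t\in\mathbb R,\quad i=1,\dots,n. \tag{2}$$

The case $\Phi=0$ is the linear complementarity problem (LCP).

Problems of this form arise from discretized obstacle and free boundary problems with nonlinear source terms. Bai [1] set up the framework of modulus-based matrix splitting methods for the LCP, and it was carried over to (1) in [2–4], among other works. Wu and Li [5] later introduced a modulus-based iteration for the LCP that needs no auxiliary variable. Xie and Xu [6] extended it to (1). A recent review of the linear case is [7].

The main result of [6], Theorem 4 there, is the convergence theorem stated in the abstract. Its proof, the only earlier one known to us, majorizes the error by a matrix iteration and then bounds a spectral radius. It calls on five facts from matrix theory:

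- a comparison theorem for $M$-matrices;
- the bound $|B^{-1}|\le\langle B\rangle^{-1}$ for $H$-matrices;
- an inequality for $H$-splittings;
- the existence of $w>0$ with $Bw>0$ for an $M$-matrix $B$;
- a spectral radius test for nonnegative matrices.

Recent analyses of related iterations use similar tools. The proof of [8, Theorem 4.4] combines the inverse bound with the regular splitting theorem, and [9, Section 5] builds a weighted maximum norm from a spectral radius estimate.

Our proof replaces this apparatus by one inequality. Put $K=\langle M\rangle-|N|-D$, and let $r(u)=|\min(\Omega u,F(u))|$ be the residual. Under the assumptions of the theorem, a direct look at the matrix entries shows that the iterates satisfy

$$K\,|u^{k+1}-u^k|\le r(u^k)-r(u^{k+1}).$$

The right-hand side telescopes and $K^{-1}\ge O$, so the steps are absolutely summable. No spectral radius, weight vector or estimate of $(\Omega+M)^{-1}$ is needed. The existence of a solution, which is assumed in [6], comes out of the proof.

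The ingredients have precedents. Lemma 1 below is the elementary Lipschitz estimate of [6], and our comparison of entries is implicit in formula (21) there. Bounding a telescoping sum by a nonnegative inverse is a classical device for weak regular splittings of linear systems [10, Section 2.4], and the inequality above is a vector form of Caristi's condition [11]. Ahn [12] compared successive iterates componentwise for projected methods. Residual error bounds for the LCP with an $H_+$-matrix appear in Chen and Xiang [13]. Our contribution is the residual inequality for this iteration and the short proof that it gives.

Section 2 fixes the notation and recalls the method. Section 3 contains the proof of the main theorem (Theorem 3) and a variant for other choices of $\Omega$. Section 4 gives two examples, and Section 5 concludes.

## 2. Modulus-Based Matrix Splitting Iteration Method

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise. The comparison matrix $\langle B\rangle$ of $B=(b_{ij})$ has diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$. An *$M$-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. The matrix $A$ is an *$H_+$-matrix* if its diagonal entries are positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is an *$H$-splitting* if $\langle M\rangle-|N|$ is an $M$-matrix. The spectral radius is denoted by $\rho(\cdot)$.

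Fix $M=(m_{ij})$ and $N=(n_{ij})$ with $A=M-N$, and fix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with all $\omega_i>0$. Write $\widehat D=\operatorname{diag}(A)$ and

$$G(u)=Nu+|(A-\Omega)u+\Phi(u)+q|-\Phi(u)-q,\qquad r(u)=|\min(\Omega u,F(u))|.$$

**Lemma 1** (cf. [6]). *Let $R=|N|+|A-\Omega|+2D$. Then $|G(x)-G(y)|\le R|x-y|$ for all $x,y\in\mathbb R^n$.*

*Proof.* Let $z=x-y$. By (2) and the mean value theorem, $\Phi(x)-\Phi(y)=Jz$ for a diagonal matrix $J$ with $O\le J\le D$. The triangle inequality gives

$$|G(x)-G(y)|\le|Nz|+|(A-\Omega+J)z|+|Jz|\le R|z|. \tag{3}$$

$\square$

**Theorem 1** (cf. [5, 6]). *For every $u\in\mathbb R^n$,*

$$|(\Omega+M)u-G(u)|=2r(u). \tag{4}$$

*In particular, $u$ solves (1) if and only if $(\Omega+M)u=G(u)$.*

*Proof.* We have

$$(\Omega+M)u-G(u)=\Omega u+F(u)-|F(u)-\Omega u|=2\min(\Omega u,F(u)).$$

Since all $\omega_i>0$, this minimum vanishes exactly when (1) holds. $\square$

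**Method 1** (Xie and Xu [6]). Suppose that $\Omega+M$ is nonsingular. Starting from any $u^0\in\mathbb R^n$, define $u^{k+1}$ by

$$(\Omega+M)u^{k+1}=G(u^k),\qquad k=0,1,2,\dots. \tag{5}$$

## 3. Convergence Theory

For completeness, we first record the two general criteria of [6, Theorems 2 and 3], with the usual contraction argument. The proof of the main theorem does not use them.

**Theorem 2.** *Assume (2), let $\Omega+M$ be nonsingular, and put*

$$T=|(\Omega+M)^{-1}|R,\qquad \tau=\|(\Omega+M)^{-1}\|_2\bigl(\|N\|_2+\|A-\Omega\|_2+2\|D\|_2\bigr).$$

*If $\rho(T)<1$ or $\tau<1$, then (1) has a unique solution, and Method 1 converges to it from every $u^0$.*

*Proof.* By (3), the map $S=(\Omega+M)^{-1}G$ satisfies $|S(x)-S(y)|\le T|x-y|$ and $\|S(x)-S(y)\|_2\le\tau\|x-y\|_2$. Iterating the relevant estimate shows that the steps $u^{k+1}-u^k$ are absolutely summable and that any two fixed points coincide. The limit of the iterates is a fixed point of $S$, and Theorem 1 applies. $\square$

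We now come to the main theorem. It contains [6, Theorem 4], whose $H_+$-matrix and $H$-splitting assumptions are needed only to ensure $a_{ii}>0$.

**Theorem 3.** *Assume (2). Suppose that $A=M-N$ has positive diagonal entries, that $\Omega\ge\widehat D$, and that*

$$K=\langle M\rangle-|N|-D$$

*is an $M$-matrix. Then $\Omega+M$ is nonsingular, (1) has a unique solution $u^*$, and Method 1 converges to $u^*$ from every $u^0\in\mathbb R^n$. Moreover,*

$$|u-u^*|\le K^{-1}r(u)\qquad\text{for all }u\in\mathbb R^n. \tag{6}$$

*Proof.* Each diagonal entry of $K$ is positive, since a nonpositive row of $K$ would contradict $KK^{-1}=I$ with $K^{-1}\ge O$. Hence $|m_{ii}|>|n_{ii}|$, and $m_{ii}-n_{ii}=a_{ii}>0$ forces $m_{ii}>0$. The entries of $R+2K$ therefore satisfy

$$\begin{aligned}
(R+2K)_{ii}&=2m_{ii}-|n_{ii}|+(\omega_i-m_{ii}+n_{ii})\le\omega_i+m_{ii},\\
(R+2K)_{ij}&=-2|m_{ij}|-|n_{ij}|+|m_{ij}-n_{ij}|\le-|m_{ij}|\qquad(j\ne i).
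\end{aligned} \tag{7}$$

By the triangle inequality in each row, $(R+2K)|z|\le|(\Omega+M)z|$, that is,

$$2K|z|\le|(\Omega+M)z|-R|z|\qquad\text{for all }z\in\mathbb R^n. \tag{8}$$

As $K^{-1}\ge O$, it follows that $z=0$ whenever $|(\Omega+M)z|\le R|z|$. This applies to every null vector of $\Omega+M$. By Theorem 1 and Lemma 1, it also applies to the difference of two solutions of (1). Thus $\Omega+M$ is nonsingular and (1) has at most one solution.

Now take $z=u^{k+1}-u^k$. By (4), (5) and Lemma 1,

$$|(\Omega+M)z|=2r(u^k),\qquad R|z|\ge|G(u^k)-G(u^{k+1})|=2r(u^{k+1}).$$

Hence (8) gives

$$K|u^{k+1}-u^k|\le r(u^k)-r(u^{k+1}). \tag{9}$$

Summing, using $r\ge0$, and multiplying by $K^{-1}\ge O$, we obtain

$$\sum_{k=0}^{l}|u^{k+1}-u^k|\le K^{-1}r(u^0)\qquad\text{for every }l\ge0.$$

So $u^k$ converges to a vector $u^*$ with $|u^0-u^*|\le K^{-1}r(u^0)$. Passing to the limit in (5) shows that $u^*$ solves (1). Since $u^0$ was arbitrary, (6) follows. $\square$

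**Remark 1.** The proof in [6] also shows that $\rho(T)<1$ under these assumptions, and this information is not lost. Apply (8) to the columns of $(\Omega+M)^{-1}$ and multiply on the right by $RT^k\ge O$. This gives $2KT^{k+1}\le RT^k-RT^{k+1}$. Summing as before yields $\sum_{k\ge1}T^k\le\frac12K^{-1}R$, so $T^k\to O$ and $\rho(T)<1$.

The proof of Theorem 3 used only three properties of $R$: its nonnegativity, the estimate of Lemma 1, and (7). A more careful use of (3) therefore gives the following variant. Enlarging $\Omega$ by the derivative bound is an idea that we recall from work on Bai-type iterations for (1); see, for example, [4].

**Theorem 4.** *Assume (2). Let $A=M-N$ have positive diagonal entries, let $\Omega$ be any positive diagonal matrix, and put $E=\max(\widehat D+D-\Omega,O)$. If*

$$\widetilde K=\langle M\rangle-|N|-E$$

*is an $M$-matrix, then all conclusions of Theorem 3 hold with $\widetilde K$ in place of $K$. In particular, they hold for every $H$-splitting of an $H_+$-matrix when $\Omega\ge\widehat D+D$.*

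*Proof.* For real $c$, the function $t\mapsto t+|c+t|=2\max(c+t,0)-c$ is nondecreasing. Taking $c=a_{ii}-\omega_i$, we see from the first inequality in (3) that Lemma 1 remains true with $R$ replaced by

$$\widetilde R=|N|+|A-\Omega+D|+D=|N|+\Omega-\langle A\rangle+2E.$$

This matrix is nonnegative. As before, $m_{ii}>0$, and

$$\widetilde R+2\widetilde K=2\langle M\rangle-|N|+\Omega-\langle A\rangle$$

has exactly the entries displayed in (7). The rest of the proof of Theorem 3 applies unchanged. Finally, $\Omega\ge\widehat D+D$ gives $E=O$. $\square$

## 4. Numerical Examples

The following examples, both worked by hand, illustrate the assumptions.

**Problem 1.** Let $n=1$, $A=M=1$, $N=0$, $\Phi(u)=u$, $D=1$ and $q=-2$. The solution is $u^*=1$.

For $\Omega=1$, Method 1 reads $u^{k+1}=\max(2-u^k,0)$, and $u^0=0$ produces the cycle $0,2,0,2,\dots$. Here $K=0$, so the assumption on $K$ in Theorem 3 cannot be dropped, even for an $H$-splitting. For $\Omega=2$, Theorem 4 applies, and indeed $u^{k+1}-1=-\frac13(u^k-1)$.

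**Problem 2** (the second test problem of [6]). Let $\Phi_i=\arctan$ and $A=I\otimes B+B\otimes I$, where $B=\operatorname{tridiag}(-1.5,\,2,\,-0.5)$ has order $t\ge6$. Write $A=\widehat D-L-U$, with $L$ and $U$ strictly lower and upper triangular. Take either $M=A$ or $M=\alpha^{-1}\widehat D-L$ with $0<\alpha\le1$. In both cases $\langle M\rangle-|N|=A$.

The eigenvalues of $A$ are real. The smallest is

$$\lambda=4-2\sqrt3\cos\frac{\pi}{t+1}\in(0,1),$$

and it has an eigenvector $w>0$. Since its eigenvalues are positive and its off-diagonal entries are nonpositive, $A$ is an $M$-matrix. However, (2) forces $D\ge I$, so $(A-D)w<0$ and $A-D$ has no nonnegative inverse. Thus Theorem 3 does not apply.

Theorem 4 with $D=I$ gives convergence for every $q$ and $u^0$ whenever $\Omega\ge5I$. Neither of these two theorems covers the choice $\Omega=4I$ used for this problem in [6].

## 5. Conclusions

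Under the assumptions of Xie and Xu's main theorem, the steps of Method 1 satisfy the residual inequality (9). Summing it proves convergence, produces the solution and bounds the error, while the underlying estimate (8) gives uniqueness and shows that the method is well defined. The same proof covers every $H$-splitting of an $H_+$-matrix when (2) holds and $\Omega\ge\widehat D+D$. It would be of interest to find similar residual inequalities for two-step and multisplitting versions of the method.

## References

[1] Z.-Z. Bai, "Modulus-based matrix splitting iteration methods for linear complementarity problems," *Numerical Linear Algebra with Applications*, vol. 17, no. 6, pp. 917–933, 2010.

[2] Z. Xia and C. Li, "Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem," *Applied Mathematics and Computation*, vol. 271, pp. 34–42, 2015.

[3] S.-L. Xie, H.-R. Xu, and J.-P. Zeng, "Two-step modulus-based matrix splitting iteration method for a class of nonlinear complementarity problems," *Linear Algebra and Its Applications*, vol. 494, pp. 1–10, 2016.

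[4] R. Li, Y. Wang, and J. Yin, "On the convergence of two-step modulus-based matrix splitting iteration methods for a restricted class of nonlinear complementarity problems with $H_+$-matrices," *Numerical Mathematics: Theory, Methods and Applications*, vol. 11, no. 1, pp. 128–139, 2018.

[5] S. Wu and C. Li, "A class of new modulus-based matrix splitting methods for linear complementarity problem," *Optimization Letters*, 2021, doi:10.1007/s11590-021-01781-6.

[6] S.-L. Xie and H.-R. Xu, "An efficient class of modulus-based matrix splitting methods for nonlinear complementarity problems," *Mathematical Problems in Engineering*, 2021.

[7] B. Kumar, A. K. S. Sengar, and Deepmala, "Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review," arXiv:2611.23948, 2026.

[8] A. K. S. Sengar, B. Kumar, and Deepmala, "Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method," arXiv:2609.11949, 2026.

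[9] A. K. S. Sengar, B. Kumar, and Deepmala, "Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems," arXiv:2612.14507, 2026.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] J. Caristi, "Fixed point theorems for mappings satisfying inwardness conditions," *Transactions of the American Mathematical Society*, vol. 215, pp. 241–251, 1976.

[12] B. H. Ahn, "Solution of nonsymmetric linear complementarity problems by iterative methods," *Journal of Optimization Theory and Applications*, vol. 33, pp. 175–185, 1981.

[13] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," *Mathematical Programming*, vol. 106, pp. 513–525, 2006.
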